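\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\text{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Which Priors Make SBL Sparse?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Bayesian learning (SBL) fits one prior scale per weight by maximizing the marginal likelihood. With Gaussian priors and $N$ measurements, the maximum is attained with at most $N$ unpruned weights, however large the dictionary is. Pruning criteria for a single weight are known for non-Gaussian priors as well, but they do not say whether the joint estimate is sparse.

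In this paper, we show that the Gaussian prior is the boundary between sparse and dense estimates, and that the sparse side is the one with \emph{lighter} tails. For priors proportional to $\exp(-|x|^q/q)$, generic data and small noise variance, the bound $N$ holds for all dictionaries if and only if $q\geq2$. For all $q>2$ the selected columns are optimal for noiseless Gaussian SBL. For a class of smooth priors with negative excess kurtosis, every local maximum retains $O(N)$ weights, for all dictionaries, data and noise levels. For a subclass it retains at most $N$. In contrast, for every even prior with positive excess kurtosis there are open sets of arbitrarily large problems in which no weight is pruned.
\end{abstract}

\section{Introduction}

Sparse Bayesian learning (SBL) \cite{tipping} is a widely used method for representing a signal by a few columns of an overcomplete dictionary. It gives each weight a Gaussian prior with its own unknown precision and estimates the precisions by maximizing the marginal likelihood. A weight whose estimated precision is infinite is pruned.

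Two results explain why the estimate is sparse. The first concerns a single weight. An explicit test decides whether it is pruned when the other precisions are fixed \cite{faul}, and fast SBL (F-SBL) is built on this test \cite{fast}. The second concerns all weights jointly. Wipf and Rao \cite[Theorem~2]{wipfrao} showed that every local maximum is achieved with at most $N$ unpruned weights, where $N$ is the number of measurements.

M\"oderl, Leitinger and Fleury \cite{source} extended the first result to even scale families of priors and non-Gaussian noise. Their two sufficient conditions, one for pruning a weight and one for retaining it, do not involve the shape of that weight's prior. Yoshida and Watanabe \cite{yoshida} obtained a similarly shape-independent threshold for one common hyperparameter, assuming a quasiconcave marginal likelihood. These findings suggest that the sparsity of SBL has little to do with Gaussianity. Whether this is so depends on the second result. Its proof uses the closed form of the Gaussian marginal likelihood, and we know of no extension to another scale family. Analyses of hyperpriors \cite{latent,li} and of large systems \cite{xiao} keep the weights Gaussian given the hyperparameters.

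\subsection*{Contribution}
We study the number of weights that survive maximization of the exact marginal likelihood under the scale-family priors of \cite{source}.
\begin{itemize}
\item For generalized Gaussian priors with exponent $q>2$, we find all global maximizers of the generic noiseless problem. They retain exactly $N$ columns and are optimal for Gaussian SBL. The same supports persist for small noise variance (Theorem~\ref{th:gg}).
\item For a class of smooth priors with negative excess kurtosis, we prove a bound of Wipf--Rao type for all local maxima, with no condition on the dictionary, the data or the noise level (Theorem~\ref{th:local}).
\item We show that no such bound exists for any prior with positive excess kurtosis (Theorem~\ref{th:dense}). For $q<2$, which includes the Laplace prior, the number of columns retained from a random dictionary grows at least as a power of its size (Theorem~\ref{th:growth}).
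\end{itemize}

\section{Signal Model and SBL With General Priors}
\label{sec:model}

The observation is $\bm y=\bm A\bm x+\bm v\in\R^N$. The dictionary $\bm A=[\bm a_1\cdots\bm a_M]$ has nonzero columns, and $\bm v$ is white Gaussian noise with precision $\lambda$. The weights are modeled as $x_i=\sqrt{\theta_i}X_i$, where the $X_i$ are independent copies of a variable $X$ with even probability density function (PDF) $p$. When $X$ has finite variance, the precision of $x_i$ is $\gamma_i=1/(\theta_i\Var X)$. We work with $\bm\theta\in[0,\infty)^M$, so that pruning corresponds to $\theta_i=0$. Rescaling $X$ or a column only reparameterizes the problem.

SBL maximizes the marginal likelihood
\begin{equation}\label{eq:L}
L(\bm\theta)=\E\,\mathrm N\Big(\bm y;\ \sum_i\sqrt{\theta_i}X_i\bm a_i,\ \lambda^{-1}\bm I\Big).
\end{equation}
Column $i$ is \emph{retained} if $\theta_i>0$, and $K(\bm\theta)$ is the number of retained columns. For $\lambda<\infty$, the function $L$ is positive and jointly continuous in $(\bm\theta,\bm A,\bm y)$. Conditioning on all weights except one with largest $\theta_i$ shows that $L\to0$ as $\|\bm\theta\|\to\infty$, locally uniformly in $(\bm A,\bm y)$. Hence global maximizers exist, and the set of them is upper semicontinuous in $(\bm A,\bm y)$.

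We define
\begin{equation}\label{eq:lev}
\bm C=\lambda^{-1}\bm I+\sum_i\theta_i\bm a_i\bm a_i^\T,\qquad
\bm b_i=\sqrt{\theta_i}\,\bm C^{-1/2}\bm a_i,\qquad
w_i=\|\bm b_i\|^2,\qquad \tilde{\bm y}=\bm C^{-1/2}\bm y .
\end{equation}
Since $\sum_i\bm b_i\bm b_i^\T\preceq\bm I$, the \emph{leverages} $w_i$ satisfy $w_i\leq1$ and $\sum_iw_i\leq N$. Both inequalities are strict for $\lambda<\infty$.

We call $(\bm A,\bm y)$ \emph{generic} if $\bm A$ has rank $N$ and $\bm y$ is not in the span of fewer than $N$ columns. For each $\bm A$ of rank $N$ this holds for almost every $\bm y$. For generic pairs we also allow $\lambda=\infty$. If $\bm C\succ0$, then $L(\bm\theta)$ is the PDF of $\bm A\bm x$ at $\bm y$, obtained by integrating over $\{\bm x:\bm A\bm x=\bm y\}$, and $\sum_iw_i=N$. If $\bm C$ is singular, then $\bm y$ lies outside the support of $\bm A\bm x$ and $L(\bm\theta)=0$.

A \emph{basis} is a set $S$ of $N$ indices for which the submatrix $\bm A_S$ is invertible. We put
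\begin{equation}\label{eq:J}
\bm x^S=\bm A_S^{-1}\bm y,\qquad J(S)=|\det\bm A_S|\prod_{i\in S}|x_i^S| ,
\end{equation}
and define $\bm\theta^S$ by $\theta^S_i=(x_i^S)^2$ on $S$ and $\theta_i^S=0$ elsewhere. A basis that minimizes $J$ is called \emph{optimal}. Noiseless Gaussian SBL attains its maximum at $\bm\theta^S$ for each optimal $S$, see Appendix~\ref{app:gg}.

\section{Analysis of the Number of Retained Components}
\label{sec:analysis}

Throughout, $Z$ is a standard Gaussian variable with PDF $\varphi$. Each result uses one of the following assumptions. Both A2 and A3 imply A1.
\begin{enumerate}
\item[A1:] $\E X^4<\infty$. The excess kurtosis is $\kappa=\E X^4/(\E X^2)^2-3$.
\item[A2:] $p(x)=p_q(x)\propto\exp(-|x|^q/q)$ with $0<q<\infty$. We then write $L_q$ for $L$, so that $L_2=\mathrm N(\bm y;\bm0,\bm C)$.
\item[A3:] Up to scale, $X=Z+\xi$, where $\xi$ is independent of $Z$ and has an even PDF $\nu=e^{-V}$ with $V\in C^2(\R)$ and $V''\geq1/\rho$ for some $0<\rho<1$.
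\end{enumerate}

\subsection{Light Tails Yield Sparse Estimates}

Under A2 we write
\begin{equation}
p_q=\beta_q\,\varphi\,e^{-g_q},\qquad g_q(x)=\frac{|x|^q-1}{q}-\frac{x^2-1}{2},\qquad \beta_q^{-1}=\E\, e^{-g_q(Z)} .
\end{equation}
We have $g_2=0$ and $\partial_qg_q(x)=q^{-2}\Phi(|x|^q)$, where $\Phi(u)=u\log u-u+1\geq0$. Thus $g_q\geq0$ and $\beta_q\geq1$ for $q\geq2$, and $p_q\leq\beta_q\varphi$ with equality at $x=\pm1$. This gives $L_q\leq\beta_q^{K}L_2$. The next two lemmas replace the exponent $K$ by $N$.

\begin{lemma}\label{lem:scalar}
For $q>2$, $\alpha>1$ and $m\in\R$,
\begin{equation}
H(q;\alpha,m)\triangleq\E\exp\big(-\alpha\, g_q(m+Z/\sqrt\alpha)\big)<\beta_q^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
We compare $H(q;\alpha,m)$ with $H(q;1,0)=\beta_q^{-1}$ by differentiating in $q$. For $\alpha\geq1$ the quadratic terms in the exponent cancel, and
\[
-q^2\,\partial_q\log H=\alpha\,\E\,\Phi(|Y|^q),
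\]
where $Y$ has a PDF proportional to $\exp(-\alpha|x|^q/q+\alpha mx)$. The PDF of $|Y|$ is proportional to $e^{-\alpha x^q/q}\cosh(\alpha mx)$. Expanding $\cosh$ shows that $U=\alpha|Y|^q/q$ is a mixture of unit-scale gamma variables with shapes $k\in\{1/q,3/q,\dots\}$. The shape $1/q$ has positive weight.

Let $s=\alpha/q$, and let $\psi$ be the digamma function. For shape $k$ we have $\E U=k$ and $\E\,U\log U=k\psi(k+1)$, so
\[
\alpha\,\E\,\Phi(U/s)=q\big[h(k)+s\,\Phi(k/s)\big],\qquad h(k)=k\big(\psi(k+1)-\log k\big).
\]
The standard integral representation of $\psi$ gives
\[
h(k)=\int_0^\infty e^{-t}\,b(t/k)\dd t,\qquad b(t)=\frac1t-\frac1{e^t-1}.
\]
Since $b'(t)=-t^{-2}+(2\sinh(t/2))^{-2}<0$, the function $h$ is increasing. Therefore $-q\,\partial_q\log H\geq h(1/q)$. Equality holds for $(\alpha,m)=(1,0)$. For $\alpha>1$ the inequality is strict, because $\Phi(k/s)=\Phi(1/\alpha)>0$ at $k=1/q$. As $H(2;\alpha,m)=1$, integration from $2$ to $q$ proves the claim.
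\end{proof}

\begin{lemma}\label{lem:dom}
Let $q>2$, $\lambda\in(0,\infty]$ and $\bm C\succ0$. Then
\begin{equation}\label{eq:dom}
L_q(\bm\theta)\leq\beta_q^{\sum_iw_i}L_2(\bm\theta)\leq\beta_q^{N}L_2(\bm\theta).
\end{equation}
The first inequality is strict if $0<w_i<1$ for some $i$.
\end{lemma}
\begin{proof}
We use the Brascamp--Lieb inequality \cite{BLyoung} in Ball's form \cite{ball}, stated for the Gaussian measure. If unit vectors $\bm u_l$ and numbers $c_l>0$ satisfy $\sum_lc_l\bm u_l\bm u_l^\T=\bm I$ on a Euclidean space with standard Gaussian vector $\bm n$, then
\begin{equation}\label{eq:BL}
\E\prod_lf_l(\bm u_l^\T\bm n)^{c_l}\leq\prod_l\big(\E f_l(Z)\big)^{c_l}\qquad\text{for all measurable }f_l\geq0 .
\end{equation}

Let $\bm F$ consist of the retained $\bm b_i$ and, if $\lambda<\infty$, the columns of $(\lambda\bm C)^{-1/2}$. Then $\bm F\bm F^\T=\bm I$, and $\bm P=\bm I-\bm F^\T\bm F$ is the orthogonal projection onto $\ker\bm F$. Given $\bm F\bm z=\tilde{\bm y}$, a standard Gaussian vector $\bm z$ is distributed as $\bm m+\bm n$, where $\bm m=\bm F^\T\tilde{\bm y}$ and $\bm n$ is standard Gaussian on $\ker\bm F$. Hence
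\[
\frac{L_q(\bm\theta)}{L_2(\bm\theta)}=\E\prod_{i:\,\theta_i>0}\beta_q\,e^{-g_q(m_i+n_i)} .
\]
Put $c_l=P_{ll}$ and, when $c_l>0$, $\bm u_l=\bm P\bm e_l/\sqrt{c_l}$. Then $\sum_lc_l\bm u_l\bm u_l^\T=\bm P$ and $n_l=\sqrt{c_l}\,\bm u_l^\T\bm n$. For a retained column, $c_i=1-w_i$.

A factor with $w_i=1$ is at most $\beta_q$. For the others we apply \eqref{eq:BL} with $f_i(z)=\exp(-g_q(m_i+\sqrt{c_i}z)/c_i)$, and with $f_l=1$ for the noise coordinates. Lemma~\ref{lem:scalar} with $\alpha=1/c_i$ gives $\E f_i(Z)<\beta_q^{-1}$. So each such column contributes a factor smaller than $\beta_q^{1-c_i}=\beta_q^{w_i}$.
\end{proof}

\subsubsection*{Remark 1} Applying \eqref{eq:BL} on the kernel is Ball's method for sections of the cube \cite{ball}. It is used in \cite{LPP} to bound the supremum of a marginal PDF. Monotonicity in $q$ appears for central sections of $\ell_q$ balls in \cite{meyer}, and ratios of the PDF of a sum to a Gaussian PDF are studied asymptotically in \cite{bobkov}. For SBL we need a bound that is attained away from the origin, and Lemma~\ref{lem:scalar} supplies it.
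\medskip

\begin{theorem}\label{th:gg}
Assume A2 with $q>2$, and let $(\bm A,\bm y)$ be generic.
\begin{enumerate}
\item[(a)] For $\lambda=\infty$, the global maximizers of $L_q$ are exactly the points $\bm\theta^S$ with $S$ optimal, and
\[
\max_{\bm\theta}L_q(\bm\theta)=p_q(1)^N\big/\min_SJ(S).
\]
\item[(b)] There is a finite $\lambda_0=\lambda_0(q,\bm A,\bm y)$ such that, for $\lambda>\lambda_0$, every global maximizer retains exactly $N$ columns, and these form an optimal basis.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gg}. Part (a) rests on the fact that \eqref{eq:dom} is an equality at the Gaussian maximizers $\bm\theta^S$.
\end{proof}

The next theorem holds at every noise level and for all data. It also covers local maxima, which is the relevant case for iterative algorithms.

\begin{theorem}\label{th:local}
There is an absolute constant $c_0$ with the following property. Assume A3 with $\kappa<0$, and let
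\begin{equation}\label{eq:Delta}
\Delta=\frac{c_0\,\rho^3}{(1-\rho)^2\,|\kappa|}.
\end{equation}
Then, for all $N$, $M$, $\bm A$, $\bm y$ and $\lambda<\infty$, every local maximizer of $L$ satisfies
\begin{equation}
K(\bm\theta)\leq(1+\Delta)N .
\end{equation}
If $\Delta\leq1$, the retained columns are linearly independent, so that $K(\bm\theta)\leq N$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:local} shows that the retained columns with $w_i<1/\Delta$ are linearly independent. Since $\sum_iw_i\leq N$, at most $\Delta N$ columns have $w_i\geq1/\Delta$. If $\Delta\leq1$ there are none, because $w_i<1$.
\end{proof}

\subsubsection*{Remark 2} Theorem~\ref{th:local} also holds for non-Gaussian noise with independent samples $\lambda^{-1/2}(Z+\xi')$, where $\xi'$ satisfies the conditions on $\xi$ in A3 with the same $\rho$ and has any kurtosis. In Appendix~\ref{app:local}, append the columns of $(\lambda\bm C)^{-1/2}$ to $\bm B$ and keep their scales fixed. Then $\bm B\bm B^\T=\bm I$, and the proof is unchanged.

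\subsubsection*{Remark 3} Negative kurtosis alone does not control local maxima. Take the discrete prior $X=\pm1$, with $N=1$, $a_i=y=1$ and $M$ odd. The sign vectors with sum $1$ span $\R^M$. Hence, at each point of a small sphere around $\bm\theta=\bm1$, at least one of them misses the equation $\sum_i\sqrt{\theta_i}X_i=1$ by a fixed margin, as do all other sign vectors. For large $\lambda$, the value of $L$ at the center exceeds its values on the sphere. So there is a local maximizer with $K=M$.

\subsection{Heavy Tails Yield Dense Estimates}

We first expand $L$ near a point where all columns are at the pruning threshold.

\begin{lemma}\label{lem:exp}
Assume A1 with $\E X^2=1$, and let $\lambda=1$. Suppose that $\|\bm a_i\|=1$ and $\bm a_i^\T\bm y_0=1$ for all $i$, and let $\bm y=\sqrt{1+\epsilon}\,\bm y_0$. Then, as $(\epsilon,\bm\theta)\to0$,
\begin{equation}\label{eq:exp}
\frac{L(\bm\theta)}{L(\bm0)}=1+\frac\epsilon2\,\bm1^\T\bm\theta-\frac14\,\bm\theta^\T\bm Q\bm\theta+o(\|\bm\theta\|^2),\qquad
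\bm Q=2\bm G-\bm G\circ\bm G+\frac\kappa3\bm I ,
\end{equation}
where $\bm G=\bm A^\T\bm A$ and $\circ$ is the entrywise product.
\end{lemma}
\begin{proof}
With $\bm z=\bm A\bm x$, symmetry gives $L(\bm\theta)/L(\bm0)=\E[e^{-\|\bm z\|^2/2}\cosh(\bm y^\T\bm z)]$. The integrand equals
\[
1+\tfrac12\big[(\bm y^\T\bm z)^2-\|\bm z\|^2\big]+\tfrac1{24}\big[(\bm y^\T\bm z)^4-6(\bm y^\T\bm z)^2\|\bm z\|^2+3\|\bm z\|^4\big]+O\big(\min\{\|\bm z\|^4,\|\bm z\|^5\}\big),
\]
uniformly for small $\epsilon$. By dominated convergence the remainder has mean $o(\|\bm\theta\|^2)$. The first bracket has mean $\epsilon\bm1^\T\bm\theta$. For the second we use
\[
\E X_iX_jX_kX_l=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\kappa\,\delta_{ij}\delta_{jk}\delta_{kl}.
\]
Its mean is $-12\,\bm\theta^\T\bm G\bm\theta+6\,\bm\theta^\T(\bm G\circ\bm G)\bm\theta-2\kappa\|\bm\theta\|^2+O(|\epsilon|\,\|\bm\theta\|^2)$.
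\end{proof}

\begin{theorem}\label{th:dense}
Assume A1 with $\kappa>0$. For all $N$, $M$ and $\lambda<\infty$, there is a nonempty open set of pairs $(\bm A,\bm y)$ on which every global maximizer retains all $M$ columns.
\end{theorem}
\begin{proof}
Rescale so that $\lambda=\E X^2=1$. Take $\bm a_i=\bm y_0=\bm e_1$ in Lemma~\ref{lem:exp}, so that $\bm Q=\bm1\bm1^\T+\frac\kappa3\bm I\succ0$. At $\epsilon=0$ the only global maximizer is $\bm0$, because $e^{-t^2/2}\cosh t<1$ for $t\neq0$. (This is the boundary case of the pruning criterion in \cite{source}.) Hence any global maximizers $\bm\theta_\epsilon$ tend to $\bm0$ as $\epsilon\downarrow0$.

Since $L(\bm\theta_\epsilon)\geq L(\bm0)$, \eqref{eq:exp} gives $\|\bm\theta_\epsilon\|=O(\epsilon)$. By \eqref{eq:exp} again, every limit point of $\bm\theta_\epsilon/\epsilon$ maximizes $\frac12\bm1^\T\bm t-\frac14\bm t^\T\bm Q\bm t$ over $\bm t\geq\bm0$. The unique maximizer is $\bm1/(M+\kappa/3)$, whose entries are positive. So for small $\epsilon>0$ all global maximizers lie in $(0,\infty)^M$. Upper semicontinuity extends this to a neighborhood of $(\bm A,\bm y)$.
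\end{proof}

For $q<2$ the loss of sparsity is not confined to data near the threshold or to specially constructed dictionaries.

\begin{theorem}\label{th:growth}
Assume A2 with $q<2$, and let $1<\lambda\|\bm y\|^2<\infty$.
\begin{enumerate}
\item[(a)] If $n$ columns satisfy $\sin^2\angle(\bm a_i,\bm y)\leq1/n$, then every global maximizer has $K\geq cn-1$. Here $c>0$ depends only on $q$, $N$ and $\lambda\|\bm y\|^2$. For $N=1$, a single $c=c(q)$ works for all $\lambda y^2\in[2,\infty]$.
\item[(b)] Fix $N$, $\bm y$ and $\lambda$, and draw the columns independently and uniformly from the unit sphere. There is $c'>0$ such that, with probability tending to one as $M\to\infty$, every global maximizer has $K\geq c'M^{2/(N+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

\section{Examples and Interpretation}

\subsection{Generalized Gaussian Priors}

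\begin{corollary}\label{cor:gg}
Fix $N\geq1$ and assume A2. The following statement is true if and only if $q\geq2$: for every generic $(\bm A,\bm y)$ and all sufficiently large $\lambda$, some global maximizer has $K\leq N$.
\end{corollary}
\begin{proof}
For $q>2$ this is Theorem~\ref{th:gg}, and for $q=2$ it is the result of \cite{wipfrao}. For $q<2$, let $\bm A$ contain $n$ copies of each of $\bm e_1,\dots,\bm e_N$, and let $\bm y=\bm1$. This pair is generic, and $L_q$ factors into $N$ scalar problems. Theorem~\ref{th:growth}(a) gives $K\geq N(cn-1)$ for all $\lambda\geq2$, which exceeds $N$ for large $n$.
\end{proof}

\subsection{Priors With a Gaussian Component}

Theorems~\ref{th:local} and \ref{th:dense} together give the following dichotomy.

\begin{corollary}\label{cor:kurt}
Fix $N$ and $\lambda<\infty$, and assume A3 with $\kappa\neq0$. The number of retained columns is bounded over all $M$, $\bm A$, $\bm y$ and all local maximizers if and only if $\kappa<0$. The same holds for global maximizers.
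\end{corollary}

Both signs of $\kappa$ occur under A3. For example, A3 covers $Z+U$ for every independent symmetric $U$ with $|U|\leq0.4$. To see this, move $30\%$ of the Gaussian variance into $\xi$ and rescale, which gives $V''\geq0.7\,(1/0.3-0.4^2/0.3^2)>1$.

The case $\Delta\leq1$ occurs as well. Suppose that $V'(x)/x$ is strictly increasing on $(0,\infty)$, as for $V(x)=x^2+x^4+\text{const}$. Integration by parts gives $\E\,\xi V'(\xi)=1$ and $\E\,\xi^3V'(\xi)=3\E\xi^2$. Chebyshev's association inequality under the weight $x^2\nu(x)$ then yields $\E\xi^4<3(\E\xi^2)^2$, so $\kappa<0$. For the prior $Z+\epsilon\xi$, the quantities $\rho$ and $|\kappa|$ have orders $\epsilon^2$ and $\epsilon^4$, and thus $\Delta=O(\epsilon^2)$. For all small $\epsilon$, this non-Gaussian prior obeys the Wipf--Rao bound $K\leq N$ in all dimensions simultaneously.

\subsection{The Role of the Kurtosis}

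The criterion of \cite{source} for retaining a weight comes from the term of order $\gamma_i^{-1}$ in the marginal likelihood, which depends only on the variance of the prior. The kurtosis first appears at order $\gamma_i^{-2}$.\footnote{The remainder written $o(\gamma^{-2})$ in Lemma~1 of the arXiv version of \cite{source} is in general only $O(\gamma^{-2})$. This does not affect the two criteria proved there.} By \eqref{eq:exp}, it acts near the threshold as a penalty $\kappa\|\bm\theta\|^2/12$ on the variances. For $\kappa>0$ this is a ridge penalty, which favors sharing variance among columns. For $\kappa<0$ it favors concentrating the variance.

The effect does not require nearly parallel columns. Take the $N(N-1)/2$ columns $(\bm e_k+\bm e_l)/\sqrt2$ with $k<l$, which have mutual coherence $1/2$, and let $\bm y_0=\bm1/\sqrt2$. Then $\bm G\circ\bm G=(\bm G+\bm I)/2$. For the Laplace prior, $\kappa=3$ and $\bm Q=(3\bm G+\bm I)/2\succ0$. As $\bm1$ is an eigenvector of $\bm Q$, the vector $\bm Q^{-1}\bm1$ has positive entries. For small $\epsilon>0$, \eqref{eq:exp} gives a local maximizer $\epsilon\bm Q^{-1}\bm1+o(\epsilon)$ that retains every column.

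\section{Conclusion and Outlook}

Although single-weight pruning criteria can ignore the shape of the prior, the sparsity of the joint estimate depends on it. The Gaussian prior is the exact boundary in two families (Corollaries~\ref{cor:gg} and \ref{cor:kurt}). The direction is opposite to that of maximum a posteriori estimation. A Laplace prior with fixed scale gives the lasso, whereas a Laplace prior with one fitted scale per weight may prune nothing.

Three questions remain open. We have not shown that the bound $N$ holds for $q>2$ at every noise level, since $\lambda_0$ in Theorem~\ref{th:gg} depends on the data. We do not know how far A3 can be relaxed in Theorem~\ref{th:local}. Finally, non-Gaussian priors with $\kappa=0$ are not covered.

\appendix

\subsection{Proof of Theorem~\ref{th:gg}}
\label{app:gg}

We regard $L_q$ as a function of $(\bm\theta,\epsilon)$ with $\epsilon=1/\lambda\in[0,1]$. If the retained columns contain a basis $S$, then
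\begin{equation}\label{eq:uS}
L_q(\bm\theta,\epsilon)=\E\,u_{\bm\theta}\Big(\bm y-\sqrt\epsilon\,\bm n-\sum_{l\notin S}\sqrt{\theta_l}X_l\bm a_l\Big),\qquad
u_{\bm\theta}(\bm z)=\frac1{|\det\bm A_S|}\prod_{i\in S}\frac1{\sqrt{\theta_i}}\,p_q\Big(\frac{(\bm A_S^{-1}\bm z)_i}{\sqrt{\theta_i}}\Big),
\end{equation}
with $\bm n$ standard Gaussian. For $q\geq2$, the function $u_{\bm\theta}$ and its first two derivatives in $\bm z$ are jointly continuous and are bounded, locally uniformly in $\bm\theta$. Together with \eqref{eq:L}, this shows that $L_q$ is continuous on $\{\bm C\succ0\}$.

\emph{Step 1: for $\delta>0$, the set $\{(\bm\theta,\epsilon):L_2\geq\delta\}$ is a compact subset of $\{\bm C\succ0\}$.}
In this step, $c$ denotes positive constants depending on $(\bm A,\bm y)$. Order the columns by decreasing $\theta_i$, and let $l$ be the first index for which $\bm a_1,\dots,\bm a_l$ span $\R^N$. The first $l-1$ columns span a hyperplane with unit normal $\bm u$. Only finitely many hyperplanes arise, so genericity gives $|\bm u^\T\bm y|\geq c$.

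We have $\bm u^\T\bm C\bm u\leq\epsilon+\theta_l\|\bm A\|_F^2$, while the smallest eigenvalue $\mu$ of $\bm C$ is at least $\epsilon+c\theta_l$. Thus $\bm y^\T\bm C^{-1}\bm y\geq(\bm u^\T\bm y)^2/\bm u^\T\bm C\bm u\geq c/\mu$, and
\[
L_2\leq\|\bm C\|^{-1/2}\mu^{-(N-1)/2}e^{-c/\mu}.
\]
On $\{L_2\geq\delta\}$ this bounds $\mu$ from below and $\|\bm C\|$ from above, which proves the claim.

\emph{Step 2: the Gaussian case with $\epsilon=0$.}
We recall the argument of \cite{wipfrao}. By Step~1 a maximizer exists. Choose one with smallest $K$, and suppose $K>N$. With $\bm h=\bm C^{-1}\bm y$, there is $\bm d\neq\bm0$, supported on the retained indices, such that $\sum_id_i(\bm a_i^\T\bm h)\bm a_i=\bm0$. Along $\bm\theta+t\bm d$ the equation $\bm C\bm h=\bm y$ persists, so $\bm y^\T\bm C^{-1}\bm y$ is constant. Concavity of $\log\det$ makes $\log L_2$ convex in $t$, and hence constant.

Moving $t$ until a coordinate vanishes gives, by Step~1, a maximizer with smaller $K$. This is a contradiction, so $K=N$. For every $q$, the function $t\mapsto t\,p_q(t)$ on $(0,\infty)$ has its unique maximum at $t=1$. By \eqref{eq:uS}, the unique best $\bm\theta$ supported on a basis $S$ is therefore $\bm\theta^S$, with
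\begin{equation}\label{eq:basis}
L_q(\bm\theta^S,0)=p_q(1)^N/J(S).
\end{equation}
In particular, $\max L_2(\cdot,0)=\varphi(1)^N/\min_SJ(S)$.

\emph{Step 3: part (a).}
Since $p_q(1)=\beta_q\varphi(1)$, Lemma~\ref{lem:dom} and Step~2 give $L_q(\cdot,0)\leq p_q(1)^N/\min_SJ(S)$. By \eqref{eq:basis} this value is attained at $\bm\theta^S$ for each optimal $S$. At any maximizer, \eqref{eq:dom} must be an equality, so $w_i=1$ for all retained columns. As $\sum_iw_i=N$, these columns form a basis. By \eqref{eq:basis} the basis is optimal and $\bm\theta=\bm\theta^S$.

\emph{Step 4: part (b).}
Suppose that (b) fails for maximizers $\bm\theta^{(n)}$ at noise variances $\epsilon_n\to0$. Comparison with a noiseless maximizer gives $\liminf L_q(\bm\theta^{(n)},\epsilon_n)\geq\max L_q(\cdot,0)$. By Lemma~\ref{lem:dom}, Step~1 and part (a), we may pass to a subsequence that converges to $\bm\theta^S$ with $S$ optimal.

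Fix $l\notin S$ and put $h_i=(\bm A_S^{-1}\bm a_l)_i/x_i^S$ for $i\in S$. These numbers are not all zero. Write $\partial_l$ for the derivative in $\bm z$ along $\bm a_l$. Differentiating \eqref{eq:uS} gives
\begin{equation}\label{eq:kkt}
\frac{\partial_l^2u_{\bm\theta^S}(\bm y)}{u_{\bm\theta^S}(\bm y)}=\Big(\sum_ih_i\Big)^2-(q-1)\sum_ih_i^2 .
\end{equation}
For $q=2$ this expression is $2\,\partial\log L_2/\partial\theta_l$ at $(\bm\theta^S,0)$, which is nonpositive by Step~2. Hence \eqref{eq:kkt} is strictly negative for $q>2$.

Let $\bm z$ be the argument of $u_{\bm\theta}$ in \eqref{eq:uS} without its $l$th term. By Taylor's formula and $\E X_l=0$,
\[
L_q-L_q\big|_{\theta_l=0}=\theta_l\,\E\Big[X_l^2\int_0^1(1-s)\,\partial_l^2u_{\bm\theta}\big(\bm z-s\sqrt{\theta_l}X_l\bm a_l\big)\dd s\Big].
\]
Along the subsequence, the expectation tends to $\frac12\E X^2\,\partial_l^2u_{\bm\theta^S}(\bm y)<0$ by dominated convergence. Maximality forces $\theta^{(n)}_l=0$ for large $n$. So $\bm\theta^{(n)}$ eventually has support $S$, a contradiction.\hfill$\square$

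\subsection{Linear Independence in Theorem~\ref{th:local}}
\label{app:local}

Fix a local maximizer and discard the pruned columns. Let $\bm B$ have the columns $\bm b_i$ of \eqref{eq:lev}, so that $\|\bm B\|\leq1$. Put
\[
\sigma^2=\E\xi^2,\qquad \kappa_4=\E\xi^4-3\sigma^4=(1+\sigma^2)^2\kappa,\qquad \varrho=\frac\rho{1+\rho},\qquad \eta=1-2\varrho=\frac{1-\rho}{1+\rho}.
\]
Here $c$ denotes positive absolute constants, and $\jj=\sqrt{-1}$. We split the Hessian of $L$ into a diagonal part, which is positive at small leverages, and a second part, which is almost nonnegative in the direction used by Wipf and Rao.

\emph{Step 1: integration by parts.}
We iterate the Stein kernel, or zero-bias, construction \cite{goldstein}. For $f$ of at most linear growth with $\int f\nu=0$, let $\mathcal Tf(x)=\nu(x)^{-1}\int_x^\infty f\nu$. Then
\begin{equation}\label{eq:stein}
\int f(x)e^{xz}\nu(x)\dd x=z\int\mathcal Tf(x)e^{xz}\nu(x)\dd x,\qquad z\in\mathbb C .
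\end{equation}
The operator $\mathcal T$ exchanges even and odd functions, and $(\mathcal Tf)'=V'\mathcal Tf-f$. For $x>0$, A3 gives $V'(x)\geq x/\rho$ and $V(x+s)\geq V(x)+V'(x)s+s^2/(2\rho)$. Hence
\[
\int_x^\infty t\,\nu(t)\dd t\leq\rho\,\nu(x),\qquad \int_x^\infty\nu(t)\dd t\leq\nu(x)\min\big\{\sqrt{2\rho},\,1/V'(x)\big\}.
\]
For bounded $f$ that is even or odd, it follows that $\|\mathcal Tf\|_\infty\leq\sqrt{2\rho}\,\|f\|_\infty$ and $\|(\mathcal Tf)'\|_\infty\leq2\|f\|_\infty$.

The even functions $\tau=\mathcal T(x)$ and $\tilde\tau=\mathcal T(x\tau)$ satisfy $0\leq\tau\leq\rho$ and $0\leq\tilde\tau\leq\rho^2$. Comparing powers of $z$ in \eqref{eq:stein} shows that their means under $\nu$ are $\sigma^2$ and $\E\xi^4/3$. Define $k=\mathcal T^2(\tau-\sigma^2)$ and $\tilde k=\mathcal T^2(\tilde\tau-\E\xi^4/3)$. Then
\begin{equation}\label{eq:kb}
\sigma^2\leq\rho,\qquad|\kappa_4|\leq2\rho^2,\qquad|k|\leq2\rho^2,\qquad|k'|^2\leq8\rho^3,\qquad|\tilde k|\leq2\rho^3 .
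\end{equation}

\emph{Step 2: the gradient and the Hessian.}
Replace $\theta_i$ by $\theta_i(1+t_i)$. Let $m_0(z)=\E e^{z\xi}$ and $m(t,z)=e^{tz^2/2}m_0(\sqrt{1+t}\,z)$. For small $\bm t$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
L\propto\int_{\R^N}e^{\bm\zeta^\T\bm\zeta/2-\bm\zeta^\T\tilde{\bm y}}\prod_im(t_i,\zeta_i)\dd\bm\omega,\qquad\bm\zeta=\jj\bm\omega,\quad\zeta_i=\bm b_i^\T\bm\zeta .
\end{equation}
The Gaussian factor permits differentiation under the integral. At $t=0$, repeated use of \eqref{eq:stein} yields
\begin{align*}
2\,\partial_tm&=z^2m_0+zm_0'=\int(1+\tau)z^2\,e^{xz}\nu\dd x=\int\big[(1+\sigma^2)z^2+kz^4\big]e^{xz}\nu\dd x,\\
4\,\partial_t^2m&=z^4m_0+2z^3m_0'+z^2m_0''-zm_0'=\int(1+2\tau+\tilde\tau)z^4\,e^{xz}\nu\dd x\\
&=\int\big[(1+2\sigma^2+\E\xi^4/3)z^4+(2k+\tilde k)z^6\big]e^{xz}\nu\dd x .
\end{align*}
For a polynomial $F$, a vector $\bm r\in\R^N$ and a standard Gaussian vector $\bm n$, a shift of the contour gives
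\[
(2\pi)^{-N}\int F(\bm\zeta)e^{\bm\zeta^\T\bm\zeta/2-\bm\zeta^\T\bm r}\dd\bm\omega=\mathrm N(\bm r;\bm0,\bm I)\,\E F(\bm r+\jj\bm n).
\]
We apply this with $\bm r=\tilde{\bm y}-\bm B\bm\xi$. From now on, $\bm\xi$ has the posterior PDF proportional to $\mathrm N(\bm r;\bm0,\bm I)\prod_i\nu(\xi_i)$, and $\bm n$ is independent of it. We set $\bm\zeta=\bm r+\jj\bm n$ and $\zeta_i=\bm b_i^\T\bm\zeta$, and write $\langle\cdot\rangle$ for the expectation over $(\bm\xi,\bm n)$. Define
\[
Y_i=(1+\sigma^2)\zeta_i^2+k(\xi_i)\zeta_i^4,\qquad
E_i=\frac{\kappa_4}3\zeta_i^4+\big(\tilde k(\xi_i)-2\sigma^2k(\xi_i)\big)\zeta_i^6-k(\xi_i)^2\zeta_i^8 .
\]
The bracket in $4\,\partial_t^2m$, evaluated at $(\xi_i,\zeta_i)$, equals $Y_i^2+E_i$. So at $\bm t=\bm0$,
\begin{equation}\label{eq:derivs}
\frac2L\frac{\partial L}{\partial t_i}=\big\langle(1+\tau(\xi_i))\zeta_i^2\big\rangle=\langle Y_i\rangle,\qquad
\frac4L\frac{\partial^2L}{\partial t_i\partial t_l}=\langle Y_iY_l\rangle+\delta_{il}\langle E_i\rangle .
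\end{equation}
At a local maximum the first derivatives vanish, and for every real $\bm d$,
\begin{equation}\label{eq:second}
\Big\langle\Big(\sum_id_iY_i\Big)^2\Big\rangle+\sum_id_i^2\langle E_i\rangle\leq0 .
\end{equation}
Both terms are real. The first can be negative, since $Y_i$ is complex.

\emph{Step 3: variance bounds.}
The Brascamp--Lieb variance inequality \cite[Theorem~4.1]{BLvar} implies that $\Var F\leq\E\,\nabla F^\T\bm H^{-1}\nabla F$ whenever the negative log-PDF has Hessian at least $\bm H\succ0$. For the posterior of $\bm\xi$ we may take $\bm H=\rho^{-1}\bm I+\bm B^\T\bm B$. Since $\bm H^{-1}\preceq\rho\bm I$ and $\bm B\bm H^{-1}\bm B^\T\preceq\varrho\bm I$,
\begin{equation}\label{eq:poinc}
\Var f(\bm r)\leq\varrho\,\big\langle\|\nabla f(\bm r)\|^2\big\rangle,\qquad
\big\langle|F-\langle F\rangle|^2\big\rangle\leq\big\langle\rho\|\nabla_{\bm\xi}F\|^2+\|\nabla_{\bm n}F\|^2\big\rangle .
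\end{equation}
The second bound holds for complex $F(\bm\xi,\bm n)$, by adding the bounds for its real and imaginary parts.

\emph{Step 4: the diagonal part.}
Let $R=\bm b_i^\T\bm r/\sqrt{w_i}$ and $s=\langle R^2\rangle$. Averaging over $\bm n$ turns $\zeta_i^2$ into $w_i(R^2-1)$ and $\zeta_i^4$ into $w_i^2(R^4-6R^2+3)$. The first expression for the gradient in \eqref{eq:derivs} gives $\langle(1+\tau(\xi_i))(R^2-1)\rangle=0$. Thus $s\leq1+\rho\leq2$.

By \eqref{eq:poinc}, $\langle R^{2l}\rangle\leq\langle R^l\rangle^2+\varrho l^2\langle R^{2l-2}\rangle$. Taking $l=2,3,4$ in turn gives $\langle R^8\rangle\leq c$, and hence
\begin{equation}\label{eq:mom}
\langle|\zeta_i|^l\rangle\leq c\,w_i^{l/2},\qquad l\leq8 .
\end{equation}
Now $\langle Y_i\rangle=0$ and \eqref{eq:kb} give $|s-1|\leq c\rho^2w_i$. Using $\langle R^4\rangle\leq s^2+4\varrho s$, we find
\[
\langle\zeta_i^4\rangle\leq w_i^2(s^2+4\varrho s-6s+3)\leq w_i^2(-2\eta+c\rho^2w_i).
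\]
Since $\kappa_4<0$, it follows from \eqref{eq:kb} and \eqref{eq:mom} that
\begin{equation}\label{eq:diag}
\langle E_i\rangle\geq w_i^2\big(\tfrac23\eta|\kappa_4|-c\rho^3w_i\big).
\end{equation}

\emph{Step 5: the second part.}
Let $\bar{\bm r}=\langle\bm r\rangle$, $\tilde{\bm r}=\bm r-\bar{\bm r}$ and $\bm D=(1+\sigma^2)\sum_id_i\bm b_i\bm b_i^\T$. Suppose that
\begin{equation}\label{eq:kernel}
\bm D\bar{\bm r}=\bm0 .
\end{equation}
As $\langle Y_i\rangle=0$, we can write $\sum_id_iY_i=U+W$, where $U$ and $W$ are the centered versions of
\[
\bm\zeta^\T\bm D\bm\zeta=\tilde{\bm r}^\T\bm D\tilde{\bm r}-\bm n^\T\bm D\bm n+2\jj\,\tilde{\bm r}^\T\bm D\bm n
\qquad\text{and}\qquad\sum_id_ik(\xi_i)\zeta_i^4 .
\]
The three terms of $\bm\zeta^\T\bm D\bm\zeta$ are uncorrelated. We have $\Var(\bm n^\T\bm D\bm n)=2\|\bm D\|_F^2$. By \eqref{eq:poinc}, $\langle\|\bm D\tilde{\bm r}\|^2\rangle\leq\varrho\|\bm D\|_F^2$ and $\Var(\tilde{\bm r}^\T\bm D\tilde{\bm r})\leq4\varrho^2\|\bm D\|_F^2$. Therefore
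\[
\langle U^2\rangle\geq(2-4\varrho)\|\bm D\|_F^2=2\eta\|\bm D\|_F^2,\qquad\langle|U|^2\rangle\leq5\|\bm D\|_F^2 .
\]

For $W$, put $f_i=4d_ik(\xi_i)\zeta_i^3$ and $h_i=d_ik'(\xi_i)\zeta_i^4$. Then $\nabla_{\bm n}W=\jj\bm B\bm f$ and $\nabla_{\bm\xi}W=\bm h-\bm B^\T\bm B\bm f$. From $\|\bm B\|\leq1$, \eqref{eq:kb}, \eqref{eq:poinc} and \eqref{eq:mom},
\[
\langle|W|^2\rangle\leq\big\langle2\rho\|\bm h\|^2+3\|\bm f\|^2\big\rangle\leq c\rho^4\sum_id_i^2w_i^3 .
\]
We apply the Cauchy--Schwarz inequality and minimize over $\|\bm D\|_F$ to get
\begin{equation}\label{eq:off}
\langle(U+W)^2\rangle\geq2\eta\|\bm D\|_F^2-2\sqrt5\,\|\bm D\|_F\langle|W|^2\rangle^{1/2}-\langle|W|^2\rangle\geq-\frac{c\rho^4}\eta\sum_id_i^2w_i^3 .
\end{equation}

\emph{Step 6: conclusion.}
By \eqref{eq:second}, \eqref{eq:diag} and \eqref{eq:off}, every $\bm d$ that satisfies \eqref{eq:kernel} obeys
\begin{equation}\label{eq:final}
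\sum_id_i^2w_i^2\Big(\frac23\eta|\kappa_4|-\frac{c\rho^3}\eta w_i\Big)\leq0 .
\end{equation}
We have $\eta\geq(1-\rho)/2$ and $|\kappa_4|\geq|\kappa|$. So with $c_0=6c$ in \eqref{eq:Delta}, the parenthesis is positive whenever $w_i<1/\Delta$. Suppose that the retained columns with $w_i<1/\Delta$ are linearly dependent. Then so are the vectors $(\bm b_i^\T\bar{\bm r})\bm b_i$ with these indices. Hence some $\bm d\neq\bm0$ supported on them satisfies \eqref{eq:kernel}, which contradicts \eqref{eq:final}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:growth}}
\label{app:growth}

For $q<2$ the function $u\mapsto\exp(-u^{q/2}/q)$ is completely monotone. Hence $X$ is a Gaussian scale mixture \cite{andrews}, i.e., it is distributed as $\sqrt WZ$ with $W>0$ independent of $Z$. The variable $W$ is not constant, and it has all moments because $X$ does. Rescale so that $\E W=\|\bm a_i\|=\|\bm y\|=1$, and put $\epsilon=1/\lambda<1$. With independent copies $W_i$ of $W$,
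\[
L(\bm\theta)=\E F(\bm\Sigma),\qquad\bm\Sigma=\sum_i\theta_iW_i\bm a_i\bm a_i^\T,\qquad F(\bm\Sigma)=\mathrm N(\bm y;\bm0,\epsilon\bm I+\bm\Sigma).
\]
Let $\bm\Sigma_*=(1-\epsilon)\bm y\bm y^\T$ and $F_*=F(\bm\Sigma_*)$. The constants $c_l>0$ below depend only on $q$, $N$ and $\epsilon$.

\emph{Upper bound.} Let $T=\epsilon+\tr\bm\Sigma$. Then $\det(\epsilon\bm I+\bm\Sigma)\geq\epsilon^{N-1}T$ and $\bm y^\T(\epsilon\bm I+\bm\Sigma)^{-1}\bm y\geq1/T$. Thus
\[
F(\bm\Sigma)/F_*\leq\chi(T)\triangleq T^{-1/2}e^{(1-1/T)/2}\leq1-c_1\min\{(T-1)^2,1\}.
\]
Distinguishing whether or not $\sum_i\theta_i\geq(1-\epsilon)/2$, we get
\[
\E(T-1)^2=\Big(\sum_i\theta_i-1+\epsilon\Big)^2+\Var(W)\sum_i\theta_i^2\geq\frac{c_2}{K+1}.
\]
Independence of the $W_i$ gives $\E(T-1)^4\leq c_3(\E(T-1)^2)^2$. By the Paley--Zygmund inequality, $(T-1)^2$ exceeds half its mean with probability at least $1/(4c_3)$. Hence, for every $\bm\theta$,
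\begin{equation}\label{eq:up}
L(\bm\theta)\leq F_*\Big(1-\frac{c_4}{K(\bm\theta)+1}\Big).
\end{equation}

\emph{Lower bound.} Set $\theta_i=(1-\epsilon)/n$ on the $n$ given columns and $\theta_i=0$ elsewhere. Since $\|\bm a_i\bm a_i^\T-\bm y\bm y^\T\|_F^2=2\sin^2\angle(\bm a_i,\bm y)$,
\[
\E\|\bm\Sigma-\bm\Sigma_*\|_F^2\leq\frac{\Var W+2}n,\qquad\tr\big[(\bm I-\bm y\bm y^\T)(\E\bm\Sigma-\bm\Sigma_*)\big]\leq\frac1n .
\]
The function $F$ has bounded second derivatives on the positive semidefinite cone, and $\nabla F(\bm\Sigma_*)=-F_*(\bm I-\bm y\bm y^\T)/(2\epsilon)$. Taylor's formula gives $\max L\geq F_*(1-c_5/n)$. By \eqref{eq:up}, every global maximizer has $K+1\geq c_4n/c_5$.

For $N=1$ we have $F/F_*=\chi(T)$, with $\chi'(1)=0$ and $\chi''$ bounded on $(0,\infty)$. So all constants are uniform over $\epsilon\in[0,1/2]$. This proves (a).

For (b), a uniform column satisfies $\sin^2\angle(\bm a_i,\bm y)\leq1/n$ with probability at least $c_6n^{-(N-1)/2}$. For $n=\lfloor(c_6M/2)^{2/(N+1)}\rfloor$, the number of such columns is binomial with mean at least $2n$. By Chebyshev's inequality it is at least $n$ with probability tending to one, and (a) applies.\hfill$\square$

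\end{document}
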